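\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\parskip \medskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Qh}{\widehat{Q}}

\begin{document}

\title{\bf All solutions of the integral equation for Skorokhod reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find all solutions of the integral equation that represents the Skorokhod
reflection of a difference of two locally finite measures on the half-line,
atoms allowed: they are the sums of disjoint excursions. Successive
approximations converge locally uniformly from every nonnegative Borel initial
function. If the measures have no common atoms, the reflection is the maximal
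solution and the only one satisfying a positivity condition. The classification
extends to the whole line under a drift condition and a growth condition, both
of which hold for stationary solutions of a stable ergodic queue.
\end{abstract}

\section{Introduction}
Reflection at zero, in the sense of Skorokhod \cite{SK61}, turns a
right-continuous path $X$ with left limits into the nonnegative path
\begin{equation}
\label{Qstar}
Q^*(t) := X(t) + \sup_{0 \le s \le t} (-X(s))^+, \quad t \ge 0.
\end{equation}
Throughout, $\vee$ and $\wedge$ stand for maximum and minimum, and
$z^+ := z \vee 0$.

In a fluid queue, $X=A-C$, where the measure $A$ records arrivals, the measure
$C$ records service capacity, and $Q^*$ is the buffer content. If $A$ and $C$
have no atoms, then $Q^*$ solves
\begin{equation}
\label{ir0}
Q(t) = \int_0^t \1(Q(s) > C(s,t])\, dA(s), \quad t \ge 0.
\end{equation}
This integral representation is due to Konstantopoulos, Zazanis and de Veciana
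\cite{KZD} when $C$ is proportional to Lebesgue measure; see also
\cite[\S 3.5.3]{BB}. Konstantopoulos and Last \cite{KL} extended it to general
$C$ and to paths with jumps. Its stationary version, in which the integral
starts at $-\infty$, yields Little's law for fluid queues. Buckingham, Fralix and
Kella \cite{BFK} later gave representations of the two-sided reflection of a
continuous path of bounded variation.

Equation \eqref{ir0} does not determine $Q^*$, since $Q \equiv 0$ also solves it.
In the work closest to ours, Anantharam and Konstantopoulos \cite{AK} proved
that, for measures without atoms on $[0,\infty)$, the function $Q^*$ is the
maximal solution. They did so by iterating the right-hand side of \eqref{ir0},
starting from $+\infty$. Their theorem does not describe the other solutions or
the iteration from other starting points. Nor does it cover atoms, or the
stationary equation that motivated it. We know of no later answer to these
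questions.

Here we determine every solution, for arbitrary locally finite $A$ and $C$ on
$[0,\infty)$. Without atoms, the answer is that \eqref{ir0} has the same
nonnegative solutions as
\begin{equation}
\label{local}
Q(t) = \int_0^t \1(Q(s)>0)\, dX(s), \quad t \ge 0.
\end{equation}
So the solution set depends only on $A-C$. The reflection is the only solution
whose zero set is null for the positive part of $X$. With atoms, we identify the
maximal solution and find exactly when it equals $Q^*$. These facts come from a
stronger one: the iteration converges from every initial function, and its limit
can be identified.

Section \ref{theprob} states the results, including those on the stationary
equation and on two-sided reflection. Section \ref{auxsec} contains the
representation and the estimates we need. The half-line theorems are proved in
Section \ref{proofsec}, and the remaining statements in Section \ref{linesec}.

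\section{The problem}
\label{theprob}
Let $A$, $C$ be locally finite nonnegative Borel measures on $[0,\infty)$ and let
$X:=A-C$. For a signed measure $M$ we write
\[
M(t):=M[0,t], \qquad M(t-):=M[0,t), \qquad \Delta M(t):=M(\{t\}),
\]
and $M^\circ$ is $M$ with its atoms removed. The positive part of $X^\circ$ in the
Jordan decomposition is $X^\circ_+$. Lebesgue measure is $\lambda$. The function
$Q^*$ is given by \eqref{Qstar}, with $Q^*(0-):=0$.

An atom of $A$ is a batch of fluid, which may be only partly served at a given
time. Accordingly, for a Borel function $Q:[0,\infty)\to[0,\infty]$, we put
\begin{equation}
\label{theta}
\Theta(Q)(t) := \int_0^t \1(Q(s) > C(s,t])\, dA^\circ(s)
+ \sum_{0 \le s \le t} \Delta A(s) \wedge (Q(s)-C(s,t])^+ .
\end{equation}
A \emph{solution} is a Borel function $Q$ such that
\begin{equation}
\label{ir}
Q(t)=\Theta(Q)(t) \quad \text{for all } t.
\end{equation}
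When $A$ has no atoms this is \eqref{ir0}.

\begin{definition}[Excursions]
\label{exc}
Let $l \ge 0$ and $0 \le q \le \Delta A(l)$, and set
\[
r := \inf\{t>l:~ q + A(l,t) - C(l,t] \le 0\}, \qquad \inf\varnothing:=\infty.
\]
If $r>l$, the function $e$ equal to $q+X(l,t]$ for $t\in[l,r)$, and to zero
elsewhere, is called an \emph{excursion} on $[l,r)$. Excursions are
\emph{disjoint} if their intervals $[l,r)$ are pairwise disjoint.
\end{definition}

Without atoms, an excursion is the piece of the path $X-X(l)$ between a time $l$
after which it becomes strictly positive and its next zero, if there is one.
A family of disjoint excursions is countable. We allow it to be empty.

Define
\[
\Qh(t) := \sup_{0 \le s \le t} \{A[s,t]-C(s,t]\},
\]
and consider the following positivity condition on a function $Q \ge 0$:
\begin{equation}
\label{P}
Q(t) \ge \Delta A(t) \text{ for all } t,
\quad\text{and}\quad X^\circ_+(\{t:~Q(t)=0\})=0. \tag{P}
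\end{equation}

\begin{theorem}
\label{mainthm}
Let $A$, $C$ be any locally finite nonnegative Borel measures on $[0,\infty)$.
\begin{itemize}
\item[(i)] The solutions of \eqref{ir} are exactly the sums of disjoint
excursions.
\item[(ii)] $\Qh$ is a solution and dominates every solution. A solution
satisfies \eqref{P} if and only if it equals $\Qh$.
\item[(iii)] $\Qh=Q^*$ if and only if $Q^*(t-) \ge \Delta C(t)$ at every common
atom $t$ of $A$ and $C$. In particular, $\Qh=Q^*$ if there are no common atoms.
\item[(iv)] If $A$ and $C$ have no atoms, a nonnegative Borel function solves
\eqref{ir0} if and only if it solves \eqref{local}.
\end{itemize}
\end{theorem}

The theorem of \cite{AK} is the first sentence of (ii) for measures without
atoms. The condition in (iii) can fail: if $A=C=\delta_0$, then $Q^*\equiv 0$
and $\Qh \equiv 1$.

\begin{theorem}
\label{iterthm}
Let $A$, $C$ be as in Theorem \ref{mainthm}, let
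$Q_0:[0,\infty)\to[0,\infty]$ be Borel, and let $Q_{k+1}:=\Theta(Q_k)$.
\begin{itemize}
\item[(i)] $Q_k$ converges to a solution, uniformly on compact intervals.
\item[(ii)] If $Q_0$ satisfies \eqref{P}, the limit is $\Qh$.
\item[(iii)] For all $k \ge 1$ and $t \ge 0$,
\begin{equation}
\label{rate}
Q_k(t) - \Qh(t) \le \frac{A(t)-\Qh(t)}{k}.
\end{equation}
The left-hand side is nonnegative if $Q_0 \ge \Qh$. Equality holds for all $k$
and $t$ if $A=C$ has no atoms and $Q_0 \equiv \infty$.
\end{itemize}
\end{theorem}

The limit in (i) is identified in Proposition \ref{limit}. If $A$ has no atoms,
(ii) shows that every strictly positive initial function, however small, leads
to $Q^*$.

Now let $A$, $C$ be measures on $\R$. The \emph{equation on the line} is
\eqref{ir} with the integral and sum in \eqref{theta} taken over
$-\infty<s\le t$. The supremum defining $\Qh$ is taken over the same range, and
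excursions may start at any $l\in\R$. If there are no common atoms, then
$A[s,t]-C(s,t]$ is either $X(s,t]$ or $X[s,t]$, and is at least $X(s,t]$. In that
case $\Qh(t)=\sup_{s\le t}X(s,t]$, which is Loynes' formula \cite{LOY} for the
reflection on the line.

\begin{theorem}
\label{linethm}
Let $A$, $C$ be locally finite nonnegative Borel measures on $\R$ such that
$A[s,0]-C(s,0] \to -\infty$ as $s \to -\infty$. For a Borel function
$Q:\R\to[0,\infty)$ the following are equivalent:
\begin{itemize}
\item[(a)] $Q$ solves the equation on the line, and $Q(s)+X(s,0]\to-\infty$ as
$s\to-\infty$;
\item[(b)] $Q$ solves the equation on the line, and $Q \le \Qh$;
\item[(c)] $Q$ is a sum of disjoint excursions.
\end{itemize}
The function $\Qh$ has these properties and satisfies \eqref{P}, and it is the
only such function.
\end{theorem}

\begin{corollary}
\label{statcor}
Let $A$, $C$ be jointly stationary ergodic random measures on $\R$ with
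intensities $a<c<\infty$. Let $Q$ be a finite-valued process, jointly stationary
with $(A,C)$, whose paths almost surely solve the equation on the line. Then,
almost surely, $Q$ is a sum of disjoint excursions, $Q \le \Qh$, and $Q=\Qh$ if
and only if \eqref{P} holds. Thus $\Qh$ is the maximal finite stationary solution.
\end{corollary}

No moment assumption is made on $Q$. Examples in Section \ref{linesec} show that
neither the growth condition in (a) nor the strict inequality $a<c$ can be
dropped.

Finally, return to $[0,\infty)$, suppose that $A$ and $C$ have no atoms, and let
$b>0$. The reflection of $X$ in $[0,b]$ is the unique function
$Q^b=X+U_0-U_b$ with values in $[0,b]$ for which $U_0$, $U_b$ are continuous,
nondecreasing and zero at $0$, and $dU_0$, $dU_b$ are carried by $\{Q^b=0\}$,
$\{Q^b=b\}$ respectively; see \cite{KLRS}. Integral representations of $Q^b$ are
due to \cite{BFK}. Our contribution in the next statement is the upper bound.

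\begin{corollary}
\label{twocor}
Let $A$, $C$ be locally finite measures on $[0,\infty)$ without atoms. Every
Borel solution of
\begin{equation}
\label{two}
Q(t)=\int_0^t \1(C(s,t]<Q(s)<b)\, dA(s), \quad t \ge 0,
\end{equation}
satisfies $Q \le Q^b$. The function $Q^b$ is a solution, hence the maximal one,
if and only if $C(\{Q^b=b\})=0$. This holds when $A$ and $C$ are mutually
singular.
\end{corollary}

From \cite{AK} we take the idea of iterating the monotone map $\Theta$ and of
following $Q_k-X$ along the iteration. We do not use their theorem. Our argument
rests on an upper bound that improves with each application of $\Theta$
(Lemma \ref{upper}) and a lower bound that spreads along an excursion
(Lemma \ref{spread}).

\section{The integral representation and auxiliary results}
\label{auxsec}
Put
\[
W(t):=A(t-)-C(t)=X(t)-\Delta A(t).
\]
Both $t\mapsto A(t-)$ and $t\mapsto -C(t)$ are lower semicontinuous, hence so is
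$W$. Moreover $W \le X$ and $W(t+)=X(t)$. Since
$A[s,t]-C(s,t]=X(t)-W(s)$,
\begin{equation}
\label{QW}
\Qh(t)=X(t)-\min_{0\le s\le t}W(s).
\end{equation}

We call $y:=X(l)-q$ the \emph{level} of the excursion in Definition \ref{exc}.
In terms of $y$, that definition reads
\[
W(l)\le y\le X(l), \qquad r=\inf\{t>l:~W(t)\le y\}>l, \qquad
e=X-y \text{ on } [l,r).
\]
In particular,
\begin{equation}
\label{inside}
e(t)>\Delta A(t), \quad l<t<r.
\end{equation}
If $r<\infty$, lower semicontinuity gives $W(r)\le y$, and so
$0\le e(r-)\le \Delta C(r)$.

It is convenient to index the fluid by the amount that has arrived before it.
For $x>0$ let $\alpha(x):=\inf\{s:~A(s)\ge x\}$. The map $\alpha$ sends Lebesgue
measure on $(0,A(t)]$ to the restriction of $A$ to $[0,t]$, and
$A(s-)\le x\le A(s)$ when $s=\alpha(x)$. With $Y:=Q-X$ we have
\begin{equation}
\label{mass}
\Theta(Q)(t)=\lambda\{x\in(0,A(t)]:~ x+Y(\alpha(x))>C(t)\}.
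\end{equation}
Indeed, for $s=\alpha(x)$ the inequality in \eqref{mass} says that
$Q(s)-C(s,t]>A(s)-x$. If $s$ is not an atom, then $x=A(s)$, and these $x$ give
the integral in \eqref{theta}. If $s$ is an atom, then $A(s)-x$ ranges over an
interval with endpoints $0$ and $\Delta A(s)$, and these $x$ give the term of the
sum indexed by $s$.

Let $R(Q)(t)$ be the contribution of the times $s<t$ to \eqref{theta}, so that
\begin{equation}
\label{split}
\Theta(Q)(t)=R(Q)(t)+\Delta A(t)\wedge Q(t).
\end{equation}
For $u\le t$, let $\Theta_u(Q)(t)$ be the contribution of the times $s\in[u,t]$.
Thus $\Theta_u$ is the map $\Theta$ with the origin of time moved to $u$.

\begin{lemma}
\label{basic}
Let $Q,\widetilde Q:[0,\infty)\to[0,\infty]$ be Borel.
\begin{itemize}
\item[(i)] If $Q\le\widetilde Q$ on $[0,t]$, then
$\Theta(Q)\le\Theta(\widetilde Q)$ on $[0,t]$.
\item[(ii)] $A-\Theta(Q)$ is nonnegative, nondecreasing and right-continuous.
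\item[(iii)] $R(Q)$ is lower semicontinuous.
\item[(iv)] If $R(Q)(u)=0$, then $\Theta(Q)=\Theta_u(Q)$ on $[u,\infty)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is clear from \eqref{theta}. By \eqref{mass}, $A(t)-\Theta(Q)(t)$ is the
measure of the set $\{x\in(0,A(t)]:~x+Y(\alpha(x))\le C(t)\}$. These sets increase
with $t$, and each is the intersection of the later ones. This gives (ii).
Next, $R(Q)(t)$ is the measure of the set of $x>0$ with $x<A(t-)$ and
$C(t)<x+Y(\alpha(x))$. For fixed $x$ these inequalities define an open set of
times $t$, so (iii) follows from Fatou's lemma. Finally, the contribution of
$[0,u)$ to $\Theta(Q)(t)$ is nonincreasing in $t\ge u$ and equals $R(Q)(u)$ at
$t=u$. This gives (iv).
\end{proof}

The representation of $Q^*$ in the presence of jumps goes back to \cite{KL}. We
verify it here in our conventions.

\begin{proposition}
\label{direct}
$Q^*$ is a solution.
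\end{proposition}
\begin{proof}
The function $U:=Q^*-X$ is nondecreasing, and $0\le C(t)-U(t)\le A(t)$. Let
$0<x\le A(t)$ and $s=\alpha(x)$. If $x\le C(t)-U(t)$, then $x+U(s)\le C(t)$. If
$x>C(t)-U(t)$, then
\[
\sup_{s\le u\le t}(-X(u))\le C(t)-x<U(t),
\]
so $U(s)=U(t)$ and $x+U(s)>C(t)$. By \eqref{mass},
$\Theta(Q^*)(t)=A(t)-C(t)+U(t)=Q^*(t)$.
\end{proof}

\begin{lemma}
\label{upper}
Let $T\ge0$, $\theta>0$ and $K,x_0\in\R$, with $K\ge -W$ on $[0,T]$. If
\[
Q-X\le K+\theta\,(C-K-x_0)^+ \quad\text{on } [0,T],
\]
then the same inequality holds with $\Theta(Q)$ in place of $Q$ and
$\theta/(1+\theta)$ in place of $\theta$.
\end{lemma}
\begin{proof}
Let $t\le T$, $0<x\le A(t)$ and $s=\alpha(x)$. Then $C(s)-K\le A(s-)\le x$, so
\[
x+Y(s)\le x+K+\theta(x-x_0)^+ .
\]
The right-hand side is strictly increasing in $x\in\R$, and equals $C(t)$ at
\[
x_t:=C(t)-K-\frac{\theta}{1+\theta}\,(C(t)-K-x_0)^+ .
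\]
Hence only values $x>x_t$ are counted in \eqref{mass}. Since
$x_t\le C(t)-K\le A(t)$, we get $\Theta(Q)(t)\le A(t)-x_t$, as required.
\end{proof}

This already proves \eqref{rate}. Fix $T$, and take $K=\Qh(T)-X(T)$ and $x_0=0$.
By \eqref{QW}, $K\ge -W$ on $[0,T]$. As $Q_1\le A$, we have
$Q_1-X\le C\le K+(C-K)^+$. By induction,
\[
Q_k-X\le K+\tfrac1k(C-K)^+ \quad\text{on } [0,T].
\]
At time $T$ this is \eqref{rate}, because $C(T)-K=A(T)-\Qh(T)\ge0$.

\begin{lemma}
\label{sums}
Let $Q=\sum_i e_i$ be a sum of disjoint excursions, with parameters
$l_i,q_i,r_i$. Then $Q$ is a solution. Moreover $Q(t)=\mu[0,t]$, where
\begin{equation}
\label{mu}
\mu:=\sum_i\big(q_i\delta_{l_i}+X|_{(l_i,r_i)}-e_i(r_i-)\delta_{r_i}\big),
\end{equation}
the last term being omitted if $r_i=\infty$. As measures, $-C\le\mu\le A$.
\end{lemma}
\begin{proof}
A time $s$ with $Q(s)=0$ contributes nothing to \eqref{theta}. Therefore
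$\Theta(Q)=\sum_i\Theta(e_i)$, and it suffices to treat one excursion $e$, on
$[l,r)$ and of level $y$. Clearly $\Theta(e)=0$ on $[0,l)$. Let $t\ge l$. When
$\alpha(x)\in[l,r)$, the inequality in \eqref{mass} becomes $x>C(t)+y$, and
\[
C(t)+y\ge C(l)+W(l)=A(l-).
\]
So, for $l<u\le r$, the times in $[l,u)\cap[0,t]$ contribute
\begin{equation}
\label{contrib}
\big((A(t)\wedge A(u-))-C(t)-y\big)^+
\end{equation}
to $\Theta(e)(t)$. Take $u=r$. For $t<r$, \eqref{contrib} equals $e(t)$. For
$t\ge r$ it is at most $(W(r)-y)^+=0$. Thus $\Theta(e)=e$.

The $i$th term of \eqref{mu} has distribution function $e_i$, and lies between
$-C|_{(l_i,r_i]}$ and $A|_{[l_i,r_i)}$. The intervals $[l_i,r_i)$ are disjoint, and
so are the intervals $(l_i,r_i]$. The series therefore converges in total
variation on compact sets, and the remaining claims follow.
\end{proof}

\begin{lemma}
\label{spread}
Let $Q_{k+1}=\Theta(Q_k)$ for $k\ge0$, and let $e$ be an excursion on $[l,r)$.
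Suppose that $Q_k(l)>e(l)$ for some $k\ge1$. Then, for each $t<r$, we have
$Q_j\ge e$ on $[0,t]$ for all large $j$.
\end{lemma}
\begin{proof}
Call $u\in(l,r)$ \emph{good} if $Q_j\ge e$ on $[0,u)$ for some $j$. Since
$\Theta(e)=e$, Lemma \ref{basic}(i) then gives the same inequality for all larger
$j$. Good points exist because $Q_k$ and $e$ are right-continuous. Let $w$ be
their supremum. We must show that $w=r$.

Suppose that $w<r$, and let $y$ be the level of $e$. Since
$A(w-)-C(w)=W(w)>y$, we can choose $l<u<w<v<r$ such that
\[
h:=A(u-)-C(v)-y>0.
\]
The point $u$ is good, so there is an $n$ with $Q_j\ge e$ on $[0,u)$ for all
$j\ge n$. For these $j$, \eqref{contrib} yields
\begin{equation}
\label{old}
Q_{j+1}(t)\ge A(u-)-C(t)-y+\Theta_u(Q_j)(t), \quad u\le t\le v.
\end{equation}
Apply this at time $s$ and keep only the atom at $s$ in the last term. We obtain
\begin{equation}
\label{gain}
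Q_{j+1}(s)-C(s,t]\ge h+\Delta A(s)\wedge Q_j(s), \quad u\le s\le t\le v.
\end{equation}
Taking $t=s$ gives, by induction, $Q_{n+i}(s)\ge\Delta A(s)\wedge ih$ for
$s\in[u,v]$ and $i\ge0$.

Choose $i$ with $ih\ge A[u,v]$ and put $j=n+i$. The right-hand side of
\eqref{gain} is then $h+\Delta A(s)$. Hence $\Theta_u(Q_{j+1})(t)=A[u,t]$ for
$t\in[u,v]$. By \eqref{old}, $Q_{j+2}\ge X-y=e$ on $[u,v]$. So $v$ is good, which
contradicts $v>w$.
\end{proof}

\section{Proof of Theorems \ref{mainthm} and \ref{iterthm}}
\label{proofsec}
Fix a Borel function $Q_0:[0,\infty)\to[0,\infty]$ and let $Q_{k+1}=\Theta(Q_k)$.
By \eqref{split}, $\Delta A\wedge Q_k$ is nondecreasing in $k$. We may thus define
\[
m(s):=\lim_{k\to\infty}\Delta A(s)\wedge Q_k(s), \qquad
A':=A^\circ+\sum_s m(s)\delta_s .
\]
Define also
\[
Z:=\{t\ge0:~R(Q_k)(t)=0 \text{ for all } k\ge0\}, \qquad
g(t):=\max (Z\cap[0,t]).
\]
The maximum exists because $0\in Z$ and $Z$ is closed, by Lemma \ref{basic}(iii).

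\begin{proposition}
\label{limit}
For every $t\ge0$, $Q_k(t)$ converges to
\[
L(t):=\sup_{g(t)\le s\le t}\{A'[s,t]-C(s,t]\}.
\]
The function $L$ is a sum of disjoint excursions.
\end{proposition}
\begin{proof}
In Steps 1--3 we assume that $m=\Delta A$, that is, $A'=A$. Then
\begin{equation}
\label{LW}
L(t)=X(t)-\min_{g(t)\le s\le t}W(s), \qquad\text{and}\qquad
L=\Delta A \text{ on } Z.
\end{equation}

\emph{Step 1: upper bound.}
By Lemma \ref{basic}(iv), $Q_{k+1}=\Theta_{g(t)}(Q_k)$ on $[g(t),\infty)$ for all
$k$. Inequality \eqref{rate}, with the origin moved to $g(t)$, gives
$\limsup_k Q_k(t)\le L(t)$. In particular, $Q_k(t)\to L(t)$ if $L(t)=0$.

\emph{Step 2: lower bound.}
Suppose that $L(t)>0$. Let $y$ be the minimum of $W$ on $[g(t),t]$, and let $l$ be
the last point of this interval at which it is attained. Then $W>y$ on $(l,t]$,
and $W(t+)=X(t)=y+L(t)>y$. So there is an excursion $e$ of level $y$ on an
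interval $[l,r)$ with $r>t$, and $e(t)=L(t)$. We claim that
\begin{equation}
\label{lower}
\liminf_{k\to\infty}Q_k(v)\ge e(v), \quad t\le v<r.
\end{equation}

Fix such a $v$. The function equal to $X(t)$ at $t$ and to $W$ on $(t,v]$ is lower
semicontinuous on $[t,v]$ and exceeds $y$. Its minimum $\beta$ therefore exceeds
$y$. Choose $y'\in(y,\beta)$ outside the countable set
$\{W(s):~\Delta A(s)>0\}$, and let
\[
l':=\max\{s\le t:~W(s)\le y'\}\ge l .
\]
Then $W>y'$ on $(l',v]$, and $W(v+)=X(v)\ge\beta>y'$. It follows that
$W(l')\le y'\le W(l'+)=X(l')$, and that there is an excursion $e'$ of level $y'$
on an interval $[l',r')$ with $r'>v$. We check that Lemma \ref{spread} applies to
$e'$.
\begin{itemize}
\item If $\Delta A(l')>0$, then $W(l')<y'$ by the choice of $y'$. Hence
$e'(l')<\Delta A(l')=m(l')$, and $Q_k(l')>e'(l')$ for large $k$.
\item If $\Delta A(l')=0$, then $W(l')=X(l')=y'$. Hence $e'(l')=0$ and $l'\ne l$.
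Thus $g(t)<l'\le t$, so $l'\notin Z$. For some $k\ge0$ we then have
$Q_{k+1}(l')\ge R(Q_k)(l')>0=e'(l')$.
\end{itemize}
The lemma gives $\liminf_k Q_k(v)\ge X(v)-y'$. Letting $y'\downarrow y$ proves
\eqref{lower}. Taking $v=t$ and using Step 1, we conclude that $Q_k\to L$
everywhere.

\emph{Step 3: decomposition of $L$.}
Keep the notation of Step 2. By \eqref{lower} and \eqref{inside},
$L\ge e>\Delta A$ on $(t,r)$. By \eqref{LW}, $Z$ does not meet $(t,r)$, and hence
does not meet $(g(t),r)$. For $v\in[l,r)$ it follows that $g(v)=g(t)$, and that
$l$ is the last minimizer of $W$ on $[g(v),v]$. Therefore $L=e$ on $[l,r)$, and the
construction of Step 2, applied at any $v\in(l,r)$, gives the same excursion $e$.

Two intervals of the form $[l,r)$ that intersect have a common interior point.
So the excursions constructed from the points of $\{L>0\}$ are pairwise equal or
disjoint. Their intervals cover $\{L>0\}$, and $L$ is the sum of the distinct
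ones.

\emph{Step 4: general $m$.}
If $0\le z\le Q_k(s)$, then $\Delta A(s)\wedge z\le m(s)\le\Delta A(s)$, and so
$\Delta A(s)\wedge z=m(s)\wedge z$. Replacing $A$ by $A'$ therefore changes none
of $\Theta(Q_k)$, $R(Q_k)$, $m$ and $Z$. Since $m=\Delta A'$, Steps 1--3 show that
$Q_k\to L$ and that $L$ is a sum of disjoint excursions for the pair $(A',C)$.

The convergence gives $m=\Delta A\wedge L$. Consider one of these excursions, with
parameters $l,q,r$. By \eqref{inside}, $L>m$ on $(l,r)$, which forces
$m=\Delta A$ there. So $A'$ and $A$ agree on $(l,r)$, and
$q\le m(l)\le\Delta A(l)$. The infimum defining $r$ is attained when finite, and
the condition in Definition \ref{exc} at a time $t\le r$ involves $A'$ only on
$(l,r)$. Hence this is also an excursion for $(A,C)$.
\end{proof}

\begin{lemma}
\label{basin}
If $Q_0$ satisfies \eqref{P}, then $L=\Qh$.
\end{lemma}
\begin{proof}
Here $m=\Delta A$, so \eqref{LW} holds and $\Delta A\le L\le\Qh$.

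We first show that $X^\circ_+(Z)=0$. Let $\nu$ be the restriction of $A^\circ$ to
$\{Q_0>1/n\}$. All but countably many points $t$ of the support of $\nu$ satisfy
$\Delta C(t)=0$ and $\nu(t-\delta,t)>0$ for every $\delta>0$. For such a $t$,
choose $\delta$ with $C(t-\delta,t]<1/n$. Then
$R(Q_0)(t)\ge\nu(t-\delta,t)>0$, so $t\notin Z$. As $\nu$ has no atoms,
$\nu(Z)=0$. Letting $n\to\infty$ gives $A^\circ(Z\cap\{Q_0>0\})=0$. Since
$X^\circ_+\le A^\circ$, condition \eqref{P} yields $X^\circ_+(Z)=0$.

Let $\mu$ be the measure \eqref{mu} associated with $L$. We show that $\mu\ge X$.
On each component of the complement of $Z$, $g$ is constant, so $L-X$ is
nondecreasing by \eqref{LW}. Thus $\mu\ge X$ off $Z$. By \eqref{LW} and
\eqref{inside}, $Z$ meets none of the intervals $(l_i,r_i)$. So on $Z$ we have
$\mu^\circ=0\ge X^\circ$. For $t\in Z$, \eqref{mu} also gives
\[
\Delta\mu(t)\ge L(t)-\Delta C(t)=\Delta X(t).
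\]
Hence $\mu\ge X$, that is, $L-X$ is nondecreasing. For $s\le t$ we get
\[
L(t)-X(t)\ge L(s)-X(s)\ge\Delta A(s)-X(s)=-W(s).
\]
By \eqref{QW}, $L\ge\Qh$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iterthm}]
(i) By Proposition \ref{limit} and Lemma \ref{sums}, $Q_k$ converges pointwise to
the solution $L$. The functions $D_k:=A-Q_k$, $k\ge1$, and $D:=A-L$ are
nondecreasing and right-continuous. We claim that $D_k(t-)\to D(t-)$ for every
$t>0$. Monotonicity gives $\liminf_k D_k(t-)\ge D(t-)$. For the other inequality,
restrict $A$ and $C$ to $[0,t)$, keep $Q_0$, and let $\widetilde D_k$,
$\widetilde D$ be the resulting functions. They agree with $D_k$, $D$ on $[0,t)$.
The restricted measures have no atom at $t$, so $\widetilde D$ is continuous at
$t$ by Lemma \ref{sums}. Therefore
\[
D_k(t-)\le\widetilde D_k(t)\longrightarrow\widetilde D(t)=D(t-),
\]
which proves the claim.

Given $T,\epsilon>0$, choose $0=t_0<\dots<t_n=T$ with
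$D(t_{i+1}-)-D(t_i)\le\epsilon$ for all $i$. The values and left limits of $D_k$
converge at these points. By monotonicity,
$\limsup_k\sup_{[0,T]}|D_k-D|\le\epsilon$.

(ii) This is Lemma \ref{basin}. Taking $Q_0\equiv\infty$ shows, in particular,
that $\Qh$ is a solution.

(iii) We proved \eqref{rate} after Lemma \ref{upper}. If $Q_0\ge\Qh$, then
$Q_k\ge\Qh$ by Lemma \ref{basic}(i). If $A=C$ has no atoms, then $\Qh=0$ and
$A(\alpha(x))=x$, so \eqref{mass} gives $\Theta(A/k)=A/(k+1)$. Starting from
$Q_0\equiv\infty$ we have $Q_1=A$, and hence $Q_k=A/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
(i) Sums of disjoint excursions are solutions by Lemma \ref{sums}. Conversely, if
$Q$ is a solution, Proposition \ref{limit} with $Q_0=Q$ gives $Q=L$.

(ii) We have seen that $\Qh$ is a solution. If $Q$ is any solution, \eqref{rate}
with $Q_0=Q$ gives $Q\le\Qh$. If $Q$ also satisfies \eqref{P}, Lemma \ref{basin}
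gives $Q=\Qh$.

It remains to check \eqref{P} for $\Qh$. Clearly $\Qh\ge\Delta A$. Let $\mu$ be the
measure \eqref{mu} associated with $\Qh$. By \eqref{QW}, $\Qh-X$ is nondecreasing,
so $X^\circ\le\mu^\circ$. By \eqref{inside}, $\mu^\circ$ is carried by $\{\Qh>0\}$.
Hence $X^\circ_+(\{\Qh=0\})=0$.

(iii) By Proposition \ref{direct} and (ii), $Q^*\le\Qh$. Equality implies
$Q^*\ge\Delta A$. Conversely, if $Q^*\ge\Delta A$, the nondecreasing function
$Q^*-X$ dominates $-W$, so $Q^*\ge\Qh$ by \eqref{QW}. Now \eqref{Qstar} gives
\[
Q^*(t)=\big(Q^*(t-)+\Delta A(t)-\Delta C(t)\big)^+ .
\]
Thus $Q^*(t)\ge\Delta A(t)$ if and only if $\Delta A(t)=0$ or
$Q^*(t-)\ge\Delta C(t)$. The last inequality is automatic when $\Delta C(t)=0$.

(iv) Without atoms, $q_i=0$ and $e_i(r_i-)=0$ in \eqref{mu}, and the union of the
intervals $(l_i,r_i)$ is $\{Q>0\}$. So every solution satisfies \eqref{local}.
Conversely, a nonnegative solution of \eqref{local} is continuous and vanishes at
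$0$. On each component $(l,r)$ of $\{Q>0\}$ it equals $X(l,t]$, and $X(l,r]=0$ if
$r<\infty$. It is therefore a sum of disjoint excursions.
\end{proof}

\section{Proof of Theorem \ref{linethm} and of the corollaries}
\label{linesec}
For a measure $M$ on $\R$, let $M(t)$ now denote the function with $M(0)=0$ and
$M(t)-M(s)=M(s,t]$, and let $M(t-)$ be its left limit. Define $W$, $\alpha$ and
$R$ as before. Then \eqref{mass} holds with $x$ ranging over $(A(-\infty),A(t)]$.
Identity \eqref{split}, Lemma \ref{basic}(iv), Lemma \ref{upper} (on
$(-\infty,T]$, for any $T\in\R$) and the first assertion of Lemma \ref{sums} hold
with the same proofs.

\begin{proof}[Proof of Theorem \ref{linethm}]
The hypothesis says that $W(s)\to\infty$ as $s\to-\infty$. So $W$ attains its
minimum on every half-line $(-\infty,t]$, and
\[
\Qh(t)-X(t)=-\min_{s\le t}W(s)\longrightarrow-\infty \quad\text{as } t\to-\infty.
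\]
Since $X(s,0]=-X(s)$ for $s\le0$, this proves that (b) implies (a). An excursion
starting at $l$ satisfies $e(t)\le A[l,t]-C(l,t]\le\Qh(t)$ on its interval.
Together with Lemma \ref{sums}, this shows that (c) implies (b).

Assume (a). The contribution of $(-\infty,s]$ to $\Theta(Q)(t)$ is nonincreasing
in $t\ge s$. Hence every solution satisfies
\begin{equation}
\label{incr}
Q(t)\le Q(s)+A(s,t], \quad s\le t,
\end{equation}
and so $Y:=Q-X$ is bounded above on compact intervals. Fix $T$ and let
$K:=\Qh(T)-X(T)$. Choose $u<T$ such that $Y\le K$ on $(-\infty,u]$, and then $x_0$
such that $Y\le C-x_0$ on $[u,T]$. Then $Y\le K+(C-K-x_0)^+$ on $(-\infty,T]$.
Since $Q=\Theta(Q)$, repeated use of Lemma \ref{upper} gives
\[
Y(T)\le K+\tfrac1k(C(T)-K-x_0)^+, \quad k\ge1.
\]
Thus $Q(T)\le\Qh(T)$, which is (b).

Assume (b). Choose $u_1>u_2>\cdots\to-\infty$ with $W(u_n)=\min_{s\le u_n}W(s)$.
Then $Q(u_n)\le\Qh(u_n)=\Delta A(u_n)$, so $R(Q)(u_n)=0$ by \eqref{split}. By
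Lemma \ref{basic}(iv), $Q=\Theta_{u_n}(Q)$ on $[u_n,\infty)$.
Theorem \ref{mainthm}(i) expresses $Q$ on $[u_n,\infty)$ as the sum of a family
$\mathcal E_n$ of disjoint excursions. By \eqref{inside}, no $u_j$ is interior to
the interval of any of these excursions. Take $\mathcal E_1$ and, for each
$n\ge1$, the members of $\mathcal E_{n+1}$ that start in $[u_{n+1},u_n)$. These
excursions are disjoint and their sum is $Q$. This proves (c).

Finally, by the choice of $u_n$, the restriction of $\Qh$ to $[u_n,\infty)$ is the
maximal solution of Theorem \ref{mainthm} with origin $u_n$. The preceding
construction thus applies to $\Qh$, which therefore satisfies (c). The assertions
about \eqref{P} follow from Theorem \ref{mainthm}(ii) on each $[u_n,\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{statcor}]
By the ergodic theorem, $A(-n,0]/n\to a$ and $C(-n,0]/n\to c$ almost surely. So
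the hypothesis of Theorem \ref{linethm} holds, and it suffices to verify (a). By
\eqref{incr}, the stationary sequence
\[
\xi_j:=A(-j,-j+1]+Q(-j)-Q(-j+1), \quad j\ge1,
\]
is nonnegative. The averages of a nonnegative stationary sequence converge almost
surely in $[0,\infty]$; see \cite[Chapter 10]{KALL}. Since
$\xi_1+\dots+\xi_n=A(-n,0]+Q(-n)-Q(0)$, the sequence $Q(-n)/n$ has an almost sure
limit in $[0,\infty]$. It tends to $0$ in probability, by stationarity, so this
limit is $0$. For $-n\le s<-n+1$, \eqref{incr} now gives
\[
Q(s)+X(s,0]\le Q(-n)+A(-n,0]-C(-n+1,0]=(a-c)n+o(n),
\]
which tends to $-\infty$.
\end{proof}

The growth condition in (a) cannot be weakened to boundedness from above. Let
$A=a\lambda$ and $C=c\lambda$ with $0<a<c$, so that $\Qh\equiv0$. For any $t_0$,
the function $Q(t)=(c-a)(t_0-t)^+$ solves the equation on the line, because for
$s\le t$ the inequality $Q(s)>c(t-s)$ is equivalent to $a(t-s)<Q(t)$. Here
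$Q(s)+X(s,0]=(c-a)t_0$ for $s\le t_0\wedge0$. Letting $t_0\to\infty$ shows that
there is no maximal finite solution.

Corollary \ref{statcor} fails for $a=c$. If $A=C=\lambda$, then $\Qh\equiv0$,
while every positive constant is a stationary solution.

\begin{proof}[Proof of Corollary \ref{twocor}]
Given a Borel function $Q\ge0$, apply Theorem \ref{mainthm}(iv) with $A$ replaced
by its restriction to $\{Q<b\}$. It shows that $Q$ solves \eqref{two} if and only
if
\begin{equation}
\label{twolocal}
Q(t)=\int_0^t\1(0<Q(s)<b)\,dA(s)-\int_0^t\1(Q(s)>0)\,dC(s), \quad t\ge0.
\end{equation}
Such a $Q$ is continuous, vanishes at $0$, and is nonincreasing on every interval
where it exceeds $b$. Hence $Q\le b$. Suppose that $Q(t)>Q^b(t)$, and let $u$ be
the last time before $t$ at which the two functions agree. On $(u,t]$ we have
$Q>0$ and $Q^b<b$, so $dQ\le dX\le dQ^b$ there. This is a contradiction, and so
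$Q\le Q^b$.

The Stieltjes measure of a continuous function $f$ of locally bounded variation
vanishes on each level set $\{f=z\}$. To see this, apply the chain rule to
$\varphi_n(f)$, where the $\varphi_n$ are $C^1$, $\varphi_n\to0$ uniformly, and
$\varphi_n'\to\1_{\{z\}}$ pointwise and boundedly. It follows that
$dQ^b=\1(0<Q^b<b)\,dX$. Comparing with \eqref{twolocal}, we see that $Q^b$ solves
\eqref{two} if and only if $C(\{Q^b=b\})=0$. On the set $\{Q^b=b\}$ we have
$dX=dU_b\ge0$, that is, $C\le A$. If $A$ and $C$ are mutually singular, this
forces $C(\{Q^b=b\})=0$.
\end{proof}

{\small
\begin{thebibliography}{20}

\bibitem{AK}
{\sc Anantharam, V. and Konstantopoulos, T.}
Integral representation of Skorokhod reflection.
{\em Proc.\ Amer.\ Math.\ Soc.} {\bf 139}, 2227--2237, 2011. arXiv:1003.5638.

\bibitem{BB}
{\sc Baccelli, F. and Br\'emaud, P.}
{\em Elements of Queueing Theory,} 2nd ed.
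Springer-Verlag, Berlin, 2003.

\bibitem{BFK}
{\sc Buckingham, P., Fralix, B. and Kella, O.}
A note on integral representations of the Skorokhod map.
{\em J.\ Appl.\ Probab.} {\bf 53}, 293--298, 2016.

\bibitem{KALL}
{\sc Kallenberg, O.}
{\em Foundations of Modern Probability,} 2nd ed.
Springer-Verlag, New York, 2002.

\bibitem{KL}
{\sc Konstantopoulos, T. and Last, G.}
On the dynamics and performance of stochastic fluid systems.
{\em J.\ Appl.\ Probab.} {\bf 37}, 652--667, 2000.

\bibitem{KZD}
{\sc Konstantopoulos, T., Zazanis, M. and de Veciana, G.}
Conservation laws and reflection mappings with an application to multiclass mean
value analysis for stochastic fluid queues.
{\em Stoch.\ Proc.\ Appl.} {\bf 65}, 139--146, 1996.

\bibitem{KLRS}
{\sc Kruk, \L., Lehoczky, J., Ramanan, K. and Shreve, S.}
An explicit formula for the Skorokhod map on $[0,a]$.
{\em Ann.\ Probab.} {\bf 35}, 1740--1768, 2007.

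\bibitem{LOY}
{\sc Loynes, R.M.}
The stability of a queue with non-independent inter-arrival and service times.
{\em Proc.\ Cambridge Philos.\ Soc.} {\bf 58}, 497--520, 1962.

\bibitem{SK61}
{\sc Skorokhod, A.V.}
Stochastic equations for diffusion processes in a bounded region.
{\em Theory Probab.\ Appl.} {\bf 6}, 264--274, 1961.

\end{thebibliography}
}
\end{document}
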